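\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grid}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Cov}{Cov}
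\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\DWF}{DWF}

\title{The Digital Canonical Relation of Learned Primal-Dual Networks:\\ High-Resolution Limit and Optimal Risk for Random Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how a discrete Learned Primal-Dual network for limited-angle tomography transforms the pixel-scale content of an image, jointly in position and frequency. The network has arbitrary depth and weights and is kept fixed while the pixel size tends to zero. The image is a random texture generated by local operations from independent noise, and the Radon transform is unitarily normalised and discretised without aliasing. In this setting we prove that all feature maps have local limits given by an exact recursion. Each Radon layer transports the correlated part of its input along the classical canonical relation and turns the rest into an independent Gaussian field with the transported spectrum. From this we compute the smallest limiting mean squared error of networks with $N$ iterations, over all convolutional blocks and weights, together with its distribution in phase space. For additive Gaussian noise, this optimum equals that of filtered back-projection followed by a convolutional network. For a nonlinear detector, a second iteration can be strictly better than the first. With Gaussian noise and a non-constant bounded texture generated by a translation-invariant rule of finite range, the optimum recovers a positive fraction of the energy at almost every invisible frequency.
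\end{abstract}

\noindent\textbf{Keywords:} Limited-angle tomography, unrolled networks, microlocal analysis, state evolution.
\par\smallskip\noindent
\textbf{Mathematics Subject Classification:} 44A12, 35A27, 60G60, 68T07.

\section{Introduction}\label{sec:intro}

The \emph{canonical relation} of the Radon transform matches a singularity of an image with a singularity of its sinogram. When only a limited range of angles is measured, it separates the \emph{visible} singularities from the \emph{invisible} ones \cite{Quinto}, and it explains much of the behaviour of linear reconstruction methods. Learned methods are far from linear. The \emph{Learned Primal-Dual network} \cite{AO} alternates between convolutional networks on the image grid and on the sinogram grid, and connects them by the Radon transform and its adjoint.

Andrade-Loarca, Kutyniok, \"Oktem and Petersen \cite{AKOP} set out to find the canonical relation of this network. They replaced each layer by a continuum counterpart, estimated its effect on the wavefront set, and used the outcome as a heuristic for the digital network. They also observed that their trained networks appear to recover invisible edges. Two questions remain. What is the canonical relation of the network that is actually evaluated on the grid? And how much of the visible and invisible content of an image can such a network recover?

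\subsection{Main contributions}

We answer both questions in a high-resolution limit. The pixel size $h$ tends to zero and the network is fixed. The image is random, with features on the scale of a fixed but arbitrary number of pixels, and its statistics may vary across the domain. The data may depend on the sinogram in a noisy and nonlinear local way. The forward operator $U$ is the Shannon discretisation of the unitarily normalised Radon transform on an arbitrary interval of angles. Neither $U$ nor the weights are random.

\paragraph{The digital canonical relation.}
Near each point, the feature maps converge to stationary random fields on $\Z^2$. Their spectral densities are functions on phase space and form a quantitative version of the wavefront set. Theorem~\ref{thm:main} computes the joint law of these fields. At each point of phase space, the input of a Radon layer is regressed on everything that has previously passed through $U$ or $U^*$. The regression coefficients and the spectrum of the residual are carried to the other side by the canonical relation. There the residual appears as a new independent Gaussian field. In particular, every fixed network has an exact limiting mean squared error.

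\paragraph{The best network with $N$ iterations.}
Theorem~\ref{thm:opt} minimises this error over all convolutional blocks, weights and position-dependent biases. The infimum is $\int E_p(\gamma_N)$, where
\[
\delta_0=0,\qquad
\gamma_n=\frac1{E_d(\delta_{n-1})}-\frac1S-\delta_{n-1},\qquad
\delta_n=\frac1{E_p(\gamma_n)}-\frac1S-\gamma_n
\]
are functions on the visible part of phase space, with the value $\infty$ where the first denominator vanishes. Here $S$ is the spectrum of the image, and $E_p,E_d$ are the error spectra of two stationary denoising problems. The lower bound holds at almost every position and frequency.

\paragraph{Consequences.}
For additive Gaussian noise the recursion brings no gain after one step, so unrolling has the same optimal limiting error as post-processing of the filtered back-projection (Corollary~\ref{cor:post}). This can fail for a nonlinear detector (Example~\ref{ex:two}). With Gaussian noise, nothing invisible can be recovered from a Gaussian texture. In contrast, for every non-constant bounded texture generated by a translation-invariant rule of finite range, a positive fraction of almost every invisible frequency is recovered, however small the angular range (Corollary~\ref{cor:inv}). Finally, a single ReLU applied to the sinogram spreads visible texture along entire lines (Corollary~\ref{cor:streak}).

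\subsection{Outline of the paper}

Section~\ref{sec:radon} treats the discrete Radon transform, and Section~\ref{sec:model} defines the images and networks. The canonical relation is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:opt} determines the optimal error, and Section~\ref{sec:cons} draws the consequences and discusses their scope. Appendix~\ref{app} collects three facts from Gaussian analysis.

\subsection{Related work}

\subsubsection{Learned and nonlinear reconstruction}
Post-processing networks were used in \cite{Jin}, and \cite{AO} reported that unrolling improves on them. A recent survey is \cite{HO}. Learning the invisible part of an image was proposed in \cite{Bubba}, and its stability is discussed in \cite{WZ}. Singularities created by a nonlinearity in the sinogram have been analysed for continuum models of beam hardening \cite{PUW,WK}. Corollary~\ref{cor:streak} is an analogue for textures of the streaks in \cite{PUW}.

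\subsubsection{Analysis at the pixel scale}
We follow Stefanov \cite{Stef} in treating the pixel size as a semiclassical parameter. Stefanov and Tindel \cite{ST} described noise by its power spectrum in phase space and computed its transport by Fourier integral operators. This is the linear precursor of Theorem~\ref{thm:main}. Local limits of reconstructed noise were obtained in \cite{AKW} for filtered back-projection and in \cite{Kat} for an iterative method. These works do not treat networks that alternate nonlinearities between the two domains. The symbols in Subsection~\ref{subsec:symbols} are a variant of those of locally Toeplitz sequences \cite{GS}.

\subsubsection{Message passing}
Exact limits of iterations with large random matrices are known as \emph{state evolution} \cite{Bolt,BM}. For Haar distributed orthogonal matrices they take the form ``regression plus fresh Gaussian'' \cite{RSF,Tak}. Our rule is a phase-space version of that one, and the recursion for $(\gamma_n,\delta_n)$ is a function-valued version of the scalar recursion of vector approximate message passing \cite{RSF,SRF}. Optimality among first-order methods was proved for random designs with independent entries in \cite{CMW}.

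Universality results cover semi-random matrices \cite{DLS,WZF} and non-separable nonlinearities with random matrices \cite{LWF}. The closest result for deterministic matrices is that of Gorini, Jones, Kunisky and Pesenti \cite{GJKP}. They show that iterations with entrywise polynomials behave as in a random orthogonal model when the matrix is symmetric and orthogonal, has entries at most $n^{-1/2+o(1)}$, and has the constant vector projected out. Our problem lies outside that class. The matrix $U$ preserves a whole algebra of pseudodifferential operators, convolutional layers interact with this algebra, and the limit therefore depends on the geometry. We use no diagram expansion. The main step is an asymptotic freeness estimate for activation patterns that depend on the data, combined with Chatterjee's second-order Poincar\'e inequality \cite{Chat}.

\section{Tomographic imaging on a fine grid}\label{sec:radon}

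\subsection{Grids, filters and symbols}\label{subsec:symbols}

Fix a non-empty open interval $I\subset(0,\pi)$ of angles. There are two \emph{sides} $\sigma\in\{p,d\}$, primal and dual, with domains
\[
X_p=(-\tfrac12,\tfrac12)^2,\qquad X_d=(-1,1)\times I .
\]
Let $h\to0$ along a sequence and put $\grid_\sigma=\{i\in\Z^2:hi\in X_\sigma\}$. Vectors and matrices on these rectangular grids depend on $h$, which we suppress. Constants $C$ are independent of $h$. The shifts $(\tau_ku)_i=u_{i+k}$ are cyclic.

We identify a vector $m$ with the step function equal to $m_i$ on $hi+[0,h)^2$ and to zero elsewhere. A deterministic $m$ is \emph{macroscopic} if this function converges in $L^2(\R^2)$. Its limit is written $m(x)$. The two coordinates of $hi$ are macroscopic, and a shift does not change the limit of a macroscopic vector.

The \emph{phase space} of side $\sigma$ is $X_\sigma\times\T^2$. The torus $\T^2=(\R/2\pi\Z)^2$ carries normalised measure and is identified, up to a null set, with $\cQ=(-\pi,\pi)^2$. All multipliers and symbols $t$ are understood to satisfy $t(x,-\xi)=\overline{t(x,\xi)}$.

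For a real, possibly random, matrix $M$ let $\|M\|$ be the operator norm and
\[
\|M\|_2^2=h^2\,\E\sum_{i,j}M_{ij}^2 .
\]
We call $M$ \emph{bounded} if $\|M\|\le C$ surely, and \emph{negligible} if $\|M\|_2\to0$. A \emph{filter} is a finite sum
\[
\Op(a)=\sum_k\diag\bigl(a_k(hi)\bigr)\tau_k,\qquad a(x,\xi)=\sum_ka_k(x)e^{\ii k\cdot\xi},\qquad a_k\in C(\overline{X_\sigma};\R).
\]

\begin{definition}[Symbol]
A bounded deterministic matrix $T$ on $\grid_\sigma$ has the \emph{symbol} $t$ if the step function of $i\mapsto\sum_kT_{i,i+k}e^{\ii k\cdot\xi}$ converges to $t$ in $L^2(\R^2\times\T^2)$. Here $k$ runs through a centred period of the grid.
\end{definition}

The $L^2$ norm of this step function is $\|T\|_2$. Hence a bounded deterministic matrix has a symbol whenever it can be approximated, in $\limsup_h\|\cdot\|_2$, by matrices with symbols. Conversely, if $T$ has the symbol $t$, then $\|T-\Op(a)\|_2\to\|t-a\|_{L^2}$, so $T$ can be approximated by filters.

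Symbols are bounded, they multiply under matrix products, and transposition conjugates them. Indeed, the last two statements are immediate for filters. Approximating $T$ shows that $T^\top$ has the symbol $\bar t$ and that $T\Op(b)$ has the symbol $tb$. Thus $\|tb\|_{L^2}\le C\|b\|_{L^2}$ and $t\in L^\infty$. A general second factor is then approximated by $\Op(b)$.

\subsection{The discrete Radon transform and its canonical relation}

Let $\omega(\theta)=(\cos\theta,\sin\theta)$, let $\omega^\perp=\omega'$, and let $\mathcal Af(s,\theta)$ be the integral of $f$ over the line $x\cdot\omega(\theta)=s$. By the Fourier slice theorem, $\cU=(2\pi)^{-1/2}|D_s|^{1/2}\mathcal A$ is given by
\begin{equation}\label{eq:U}
\cU f(s,\theta)=(2\pi)^{-3/2}\int_\R e^{\ii s\rho}|\rho|^{1/2}\widehat f(\rho\omega(\theta))\,d\rho,\qquad 0<\theta<\pi .
\end{equation}
After extension by zero in $\theta$, it is an isometry of $L^2(\R^2)$. This normalisation divides the ramp filter equally between projection and back-projection, so that $\cU^*$ plays the role of filtered back-projection.

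The functions $\phi_i(x)=h^{-1}\prod_{l=1}^2\operatorname{sinc}(x_l/h-i_l)$, $i\in\Z^2$, form an orthonormal basis of the functions with spectrum in $\cQ/h$. Let $J_\sigma c=\sum_{i\in\grid_\sigma}c_i\phi_i$.

\begin{definition}[Discrete Radon transform]
We set $U=J_d^*\,\cU J_p$. The \emph{visible set} and the \emph{canonical relation} are
\begin{align*}
V&=\{(x,\rho\omega(\theta)):x\in X_p,\ 0<|\rho|<\pi,\ \theta\in I\},\\
\chi(x,\rho\omega(\theta))&=\bigl(x\cdot\omega(\theta),\,\theta;\ \rho,\,-\rho\,x\cdot\omega^\perp(\theta)\bigr).
\end{align*}
\end{definition}

The map $\chi$ sends $V$ injectively into $X_d\times\cQ$ and commutes with reversal of the frequency. It preserves measure, since the factor $|\rho|$ from polar coordinates equals the Jacobian of the last component. The following proposition contains all that we use about $U$.

\begin{proposition}\label{prop:U}
\begin{enumerate}[(i)]
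\item $\|U\|\le1$ and $\max_{j,i}|U_{ji}|\to0$.
\item $U$ and $U^*$ map a macroscopic $m$ to macroscopic vectors, with limits $(\cU m)|_{X_d}$ and $(\cU^*m)|_{X_p}$.
\item $U^*U$ and $UU^*$ have the symbols $\one_V$ and $\one_{\chi(V)}$. For all filters,
\[
\|\Op(b)U-U\Op(a)\|_2\to\|b\circ\chi-a\|_{L^2(V)} .
\]
\item If $T$ has a symbol, then so does $UTU^*$ (for primal $T$) or $U^*TU$ (for dual $T$).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The operators $J_\sigma$ and $\cU$ are isometries. Since $|\widehat{\phi_i}|=h\one_{\cQ/h}$, formula \eqref{eq:U} gives $\|\cU\phi_i\|_\infty\le Ch^{-1/2}$. By truncation, $\phi_j$ is the sum of a function of $L^1$ norm at most $C_\varepsilon h$ and one of $L^2$ norm at most $\varepsilon$. Hence $|U_{ji}|\le C_\varepsilon h^{1/2}+\varepsilon$.

(ii) For a band-limited Schwartz function $v$ and small $h$, the vector $h^{-1}J_\sigma^*v$ consists of the samples $v(hi)$. By density it is macroscopic with limit $v|_{X_\sigma}$ for every $v\in L^2$. By duality $hJ_\sigma m$ converges weakly to $m(\cdot)$. The norms converge too, so the convergence is strong. Now use $Um=h^{-1}J_d^*\cU(hJ_pm)$ and the analogous formula for $U^*$.

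(iii) Say that unit vectors $\psi\in L^2(\R^2)$ \emph{concentrate} at $(x_0,\xi_0)$ if $\|(x-x_0)\psi\|+\|(hD-\xi_0)\psi\|\to0$. Suppose that $x_0\notin\partial X_\sigma$ and $\xi_0\notin\partial\cQ$. We claim that
\begin{equation}\label{eq:conc}
J_\sigma J_\sigma^*\psi-\psi\to0,\qquad \bigl(\Op(a)-a(x_0,\xi_0)\bigr)J_\sigma^*\psi\to0
\end{equation}
if $(x_0,\xi_0)\in X_\sigma\times\cQ$, and that $J_\sigma^*\psi\to0$ otherwise. Put $c_i=\langle\psi,\phi_i\rangle$ for $i\in\Z^2$. If $\xi_0\notin\overline\cQ$, then $c\to0$. If $\xi_0\in\cQ$, we may cut the spectrum of $\psi$ to $h^{-1}$ times a compact subset of $\cQ$, with error $o(1)$. Then $c_i=h\psi(hi)$, and the same sampling formula applies to $\psi(\cdot+hk)$ and, for small $h$, to $e^{\ii\eta\cdot x}\psi$. It follows that, in $\ell^2(\Z^2)$,
\[
\|c\|\to1,\qquad c_{\cdot+k}-e^{\ii k\cdot\xi_0}c\to0,\qquad (e^{\ii\eta\cdot hi}-e^{\ii\eta\cdot x_0})c\to0
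\]
for all $k$ and $\eta$. By L\'evy's continuity theorem, $\sum_i|c_i|^2\delta_{hi}\to\delta_{x_0}$. This proves the claim.

Take $w$ with $\|w\|_{L^2}=1$ and $\widehat w\in C_c^\infty$. For $\zeta=(x_0,\xi_0)$, the functions $\psi_\zeta=h^{-1/2}e^{\ii\xi_0\cdot x/h}w((x-x_0)/\sqrt h)$ concentrate at $\zeta$. Let $\xi_0=\rho_0\omega(\theta_0)$ with $\rho_0\ne0$ and $0<\theta_0<\pi$. Up to a factor of constant modulus, the unitary semiclassical Fourier transform of $\cU\psi_\zeta$ in $s$ is
\[
h^{-1/2}|\rho|^{1/2}e^{-\ii\rho\,x_0\cdot\omega(\theta)/h}\,\widehat w\bigl((\rho\omega(\theta)-\xi_0)/\sqrt h\bigr).
\]
This function is supported within $O(\sqrt h)$ of $(\rho_0,\theta_0)$. The operators $\ii h\partial_\rho$ and $-\ii h\partial_\theta$ multiply it by $x_0\cdot\omega(\theta_0)$ and $-\rho_0x_0\cdot\omega^\perp(\theta_0)$, up to $O(\sqrt h)$ in $L^2$. So $\cU\psi_\zeta$ concentrates at $\chi(\zeta)$, where $\chi$ is defined outside $V$ by the same formula.

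Put $v_\zeta=J_p^*\psi_\zeta$. For almost every $\zeta\in X_p\times\cQ$, the claim gives $Uv_\zeta=J_d^*\cU\psi_\zeta+o(1)$ and then
\begin{gather*}
\|Uv_\zeta\|\to\one_V(\zeta),\qquad U^*Uv_\zeta=\one_V(\zeta)v_\zeta+o(1),\\
\Op(a)v_\zeta=a(\zeta)v_\zeta+o(1),\qquad \Op(b)Uv_\zeta=\one_V(\zeta)\,b(\chi(\zeta))\,Uv_\zeta+o(1).
\end{gather*}
The resolution of the identity by the $\psi_\zeta$ yields $h^2\operatorname{tr}T=(2\pi)^{-2}\int_{\R^4}\langle Tv_\zeta,v_\zeta\rangle\,d\zeta$ for every matrix $T$ on $\grid_p$. Taking the identity matrix shows that the integral of $\|v_\zeta\|^2$ outside $X_p\times\cQ$ tends to zero. Dominated convergence now gives the displayed limit in (iii), as well as
\[
\|U^*U-\Op(a)\|_2\to\|\one_V-a\|_{L^2},\qquad h^2\operatorname{tr}\bigl(U^*\Op(b)U\bigr)\to\int_Vb\circ\chi .
\]
Expanding the square and using $\|UU^*\|_2=\|U^*U\|_2$, we also obtain $\|UU^*-\Op(b)\|_2\to\|\one_{\chi(V)}-b\|_{L^2}$. Both symbols are thereby identified.

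(iv) Approximate $T$ by $\Op(a)$ and choose $b$ with $b\circ\chi$ close to $a$ in $L^2(V)$. By (iii), $UTU^*$ is then close to $\Op(b)UU^*$, which has a symbol. The other case is symmetric.
\end{proof}

From now on \emph{we identify $V$ with $\chi(V)$}. A function on $V$ is thus a function on both phase spaces, extended by zero. The properties in Proposition~\ref{prop:U} are symmetric in the two sides. We write $U^\#$ for whichever of $U$ and $U^*$ is applicable.

\section{Random images and the Learned Primal-Dual network}\label{sec:model}

\subsection{Fields and their local limits}

A \emph{field} on side $\sigma$ is a sequence of random vectors $u\in\R^{\grid_\sigma}$. We use the seminorm
\[
\nrm{u}^2=\limsup_{h\to0}h^2\,\E\sum_iu_i^2 .
\]
A \emph{white noise} is a field with independent standard Gaussian entries. We fix countably many independent white noises on each side.

\begin{definition}[Local limit]
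A finite tuple $u$ of fields on side $\sigma$ has the \emph{local limit} $(u_x)_{x\in X_\sigma}$, a measurable family of laws of stationary processes on $\Z^2$, if the following holds for every finite $K\subset\Z^2$. The empirical distribution of $(hi,(u_{i+k})_{k\in K})$, $i\in\grid_\sigma$, converges to the law of $(x,u_x|_K)$ with $x$ uniform in $X_\sigma$, in the sense that the expected square of their $2$-Wasserstein distance tends to zero.
\end{definition}

In this case $h^2\sum_i\psi(hi,u_{i+K})\to\int\E\psi(x,u_x|_K)\,dx$ in mean, for every continuous $\psi$ of at most quadratic growth. Statements about Gaussianity or independence of local limits always refer to almost every fixed $x$.

We write $\bar u(x)=\E u_x(0)$ and $u_x^\circ=u_x-\bar u(x)$. The \emph{cross-spectrum} $S(u,v)\in L^1(X_\sigma\times\T^2)$, when it exists, is defined by
\[
\Cov\bigl(u_x(k),v_x(0)\bigr)=\int_{\T^2}e^{\ii k\cdot\xi}S(u,v)(x,\xi)\,d\xi .
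\]
The \emph{spectrum} is $S(u)=S(u,u)$, and the \emph{digital wavefront set} is $\DWF(u)=\{S(u)>0\}$, up to null sets. Unlike the notion in \cite{AKOP}, it is defined by the arrays alone.

For a measurable multiplier $t$ with $\int|t|^2S(u)<\infty$, we denote by $tu^\circ$ the result of applying the Fourier multiplier $t(x,\cdot)$ to $u_x^\circ$. Thus $S(tu^\circ,v)=tS(u,v)$. More generally, a sum $\sum_jt_ju_j^\circ$ is defined whenever its spectrum is integrable, as the limit of its restrictions to the sets $\{\max_j|t_j|\le R\}$.

\subsection{The network}

\begin{definition}[Program]\label{def:program}
A \emph{program} is a finite list of fields, each produced by one of the following operations. The functions $\psi,\varphi,t$ and the finite sets $K$ do not depend on $h$.
\begin{enumerate}[(P1)]
\item \emph{Input:} a macroscopic vector, or $i\mapsto\psi(W_{i+K})$, where $W$ is a tuple of white noises on one side and $\psi$ is square integrable for the Gaussian measure.
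\item \emph{Local layer:} $i\mapsto\varphi(u_{i+K})$, where $u$ is a tuple of earlier fields on one side and $\varphi$ is continuous with at most linear growth. We also allow $t(D)u$, the cyclic Fourier multiplier with a continuous symbol $t$ on $\T^2$.
\item \emph{Radon layer:} $U^\#u$ for an earlier field $u$.
\end{enumerate}
An \emph{imaging model} consists of an image $f$, produced on the primal side by (P1) and (P2), and a tuple of data $g$, produced on the dual side from $z=Uf$ by (P1) and (P2).
\end{definition}

Examples of images are thresholded moving averages of white noise, and overlapping random shapes of bounded pixel diameter, on top of a macroscopic background. The basic example of data is
\begin{equation}\label{eq:gauss}
g=Uf+\nu(D)W,\qquad \nu\in C(\T^2),\quad \nu\neq0\text{ almost everywhere},
\end{equation}
with a dual white noise $W$. White detector noise after the half ramp filter corresponds to $\nu$ proportional to $|\rho|^{1/2}$. Saturation, signal-dependent noise and randomly missing samples are also allowed.

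A \emph{convolutional network} is a finite composition of multichannel convolutions with finite kernels, additions of macroscopic biases, and entrywise ReLUs. Position-dependent biases also occur in the discrete networks of \cite{AKOP}. Residual connections are included, since $u=\ReLU(u)-\ReLU(-u)$.

\begin{definition}[Learned Primal-Dual network]
A network with $N$ iterations starts from $f_0=0$, $q_0=0$ and computes the tuples
\[
q_n=\Gamma_n(q_{n-1},Uf_{n-1},g),\qquad f_n=\Lambda_n(f_{n-1},U^*q_n),\qquad n=1,\dots,N .
\]
Here $\Gamma_n,\Lambda_n$ are convolutional networks with kernels independent of $h$, the matrices $U,U^*$ act on each channel, and $f_N$ has one channel. The \emph{limiting risk} is $\nrm{f_N-f}^2$.
\end{definition}

An imaging model followed by such a network is a program.

\section{Microlocal analysis of the discrete network}\label{sec:main}

\subsection{The canonical relation and overview of the proof}

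The $j$-th Radon layer of a program will create an \emph{innovation} $e_j$. It has a primal copy $e_j^p$ and a dual copy $e_j^d$, which are centred and have the same spectrum $S(e_j)$, supported in $V$. The laws of the two copies are in general different.

\begin{theorem}[Digital canonical relation]\label{thm:main}
On each side, the fields of a program have a joint local limit, and all their cross-spectra exist. The limit is computed in the order of the program as follows.

White noises become independent white noises on $\Z^2$, macroscopic vectors become constants $m(x)$, and the operations in \textup{(P1)} and \textup{(P2)} act on the limits in the same way as on the grid. Suppose that the $j$-th Radon layer is $Uu$. With $0/0=0$, put
\begin{equation}\label{eq:rule1}
\beta_{jl}=\frac{S(u,e_l^p)}{S(e_l)}\quad(l<j),\qquad e_j^p=\one_Vu^\circ-\sum_{l<j}\beta_{jl}e_l^p .
\end{equation}
At $y\in X_d$, let $e_j^d$ be a centred stationary Gaussian field with spectrum $S(e_j^p)(\chi^{-1}(y,\cdot))$, extended by zero, and independent of the white noises and of all earlier fields and innovations on the dual side. Then
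\begin{equation}\label{eq:rule2}
Uu=\cU\bar u+\sum_{l<j}\beta_{jl}e_l^d+e_j^d .
\end{equation}
For a layer $U^*u$ the same holds with the sides exchanged and with $\cU^*$ in place of $\cU$.
\end{theorem}

In particular $S(U^\#u)=\one_VS(u)$, and the squared error $h^2\sum_i(f_N-f)_i^2$ of a network converges in mean to the constant $\int(\bar f_N-\bar f)^2+\int S(f_N-f)$.

The proof has four steps. The Jacobian of a network is a sum of products of Radon layers and activation patterns. We first show that such a product has small entries if the patterns are centred, even though they depend on the same noise. We deduce that a Radon layer produces a Gaussian field once the mean and the linear part of its input are removed. We then pass to a Hilbert space of fields, which accommodates non-smooth layers and unbounded regression coefficients. In that space the theorem follows by orthogonal projection.

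\subsection{Products of Radon layers and activation patterns}

A field $a$ is \emph{tame} if it is a smooth function of finitely many white noises and its Jacobian $\nabla a$ with respect to them is a bounded matrix. A \emph{gate} is a finite sum of matrices $\diag(a)\tau_k$, with $a$ tame and $\max_i|a_i|\le C$. It is \emph{centred} if each $a$ has mean zero. A \emph{word} of length $k$ is a product
\[
M=L_0U_1L_1U_2\cdots U_kL_k ,
\]
where the $L_l$ are gates and the $U_l$ alternate between $U$ and $U^*$. It is \emph{reduced} if $k\ge1$ and $L_1,\dots,L_{k-1}$ are centred. Words are bounded.

A bounded matrix is \emph{diffuse} if $\Delta(M)^2:=h^2\E\sum_i\max_jM_{ij}^2\to0$. Since its rows have bounded Euclidean norm, this is equivalent to $h^2\E\sum_{i,j}M_{ij}^4\to0$. The property is preserved by sums and by multiplication with gates on either side. Bounded negligible matrices are diffuse.

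\begin{lemma}\label{lem:free}
Every reduced word $M$ is diffuse. If its length is at least two, then $\E M$ is negligible.
\end{lemma}

\begin{proof}
We use induction on the length $k$. The case $k=1$ follows from Proposition~\ref{prop:U}(i). Let $k\ge2$. By linearity we may assume that each $L_l$ is $\diag(a^l)$ times a shift.

Write $M=P\diag(a^1)Q$ with $P=L_0U_1$. Since $a^1$ is centred, the covariance formula \eqref{eq:cov} gives $\E[a^1_mF]=\E\langle K_m,\nabla F\rangle$, where the $K_m$ are the rows of the bounded matrix $K=\int_0^1\E[\nabla a^1(W_t)\mid W]\,dt$. Therefore
\[
\E M_{ij}=\sum_m\E\bigl\langle K_m,\nabla(P_{im}Q_{mj})\bigr\rangle .
\]
The derivative falls on some $a^l$ with $l\ne1$. For $l\ge2$ write $Q=B\diag(a^l)Q'$. The corresponding contribution to $\E M$ is
\[
\E\bigl[P(B\circ H)Q'\bigr],\qquad H_{mn}=\langle K_m,\nabla a_n^l\rangle,
\]
where $\circ$ is the entrywise product. For $l=0$ write $P=\diag(a^0)B$. The contribution is then $\E[(B\circ H)Q]$ with $H_{im}=\langle\nabla a_i^0,K_m\rangle$. In each case $H$ is bounded and $B$ is a reduced word of length less than $k$. Hence
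\[
\|B\circ H\|_2^2\le h^2\,\E\sum_m\max_nB_{mn}^2\sum_nH_{mn}^2\le C\Delta(B)^2\to0 ,
\]
and $\E M$ is negligible.

To prove that $M$ is diffuse we may take $L_0$ and $L_k$ to be identities. For $1\le l<k$ write $M=P^l\diag(a^l)Q^l$, so that $P^l$ is a reduced word of length $l$. Tameness gives
\[
|\nabla M_{ij}|^2\le C\sum_l\sum_n(P^l_{in})^2(Q^l_{nj})^2 .
\]
The matrix $Q^l\circ Q^l$ has bounded row and column sums, so it is bounded by Schur's test. The Poincar\'e inequality \eqref{eq:poinc} yields
\[
h^2\,\E\sum_{i,j}(M_{ij}-\E M_{ij})^4\le C\sum_lh^2\,\E\sum_{i,n}(P^l_{in})^4\to0 .
\]
Thus both $M-\E M$ and $\E M$ are diffuse.
\end{proof}

\subsection{Gaussian fields created by Radon layers}

\begin{definition}\label{def:regular}
A \emph{source of level $0$} is a shift of $w$ or of $U^\#w$, where $w$ is a finite linear combination of white noises on one side. A \emph{regular field of level $n$} has the form
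\[
u_i=\varphi(m_i,G_i),
\]
where $m$ is a tuple of macroscopic vectors and $G=(G^a)_a$ is a tuple of sources of level $n$ on the same side. The function $\varphi$ is continuous, satisfies $|\varphi(m,0)|\le C(1+|m|)$, and has bounded continuous derivatives $\varphi_a,\varphi_{ab},\dots$ of all positive orders in its second argument. The \emph{remainder} of this representation is
\begin{equation}\label{eq:rem}
r_i=u_i-\E u_i-\sum_a\E[\varphi_a(m_i,G_i)]\,G_i^a .
\end{equation}
The \emph{sources of level $n+1$} are those of level $n$ and the shifts of the fields $U^\#r$.
\end{definition}

By induction, all these fields are tame, and sources and remainders are centred. The regular fields of a given level form a shift-invariant linear space, and those with bounded $\varphi$ form an algebra.

\begin{lemma}\label{lem:flat}
Every source satisfies $h^2\sum_i\E\|\nabla^2G_i\|^2\to0$.
\end{lemma}

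\begin{proof}
Sources of level $0$ have zero Hessian. For the others it suffices to prove that
\begin{equation}\label{eq:flat}
h^2\sum_i\E\Bigl\|\sum_jM_{ij}\nabla^2r_j\Bigr\|^2\to0
\end{equation}
for every remainder $r$ and every reduced word $M$ whose last gate is the identity. We use induction on the level. Put $d^a=\varphi_a(m,G)-\E\varphi_a(m,G)$. Then
\[
\nabla^2r_j=\sum_{a,b}\varphi_{ab}(m_j,G_j)\,\nabla G_j^a\otimes\nabla G_j^b+\sum_ad_j^a\,\nabla^2G_j^a .
\]
After summation against $M_{ij}$, a term of the first sum becomes $(\nabla G^a)^\top\diag\bigl((M_{ij}\varphi_{ab}(m_j,G_j))_j\bigr)\nabla G^b$. Its norm is at most $C\max_j|M_{ij}|$, and Lemma~\ref{lem:free} applies. In the second sum, either $\nabla^2G^a=0$, or $G^a=\tau_kU^\#r'$ with a remainder $r'$ of lower level. In the latter case we obtain $\sum_jM'_{ij}\nabla^2r'_j$ with $M'=M\diag(d^a)\tau_kU^\#$. This word is reduced because $d^a$ is centred, so the induction hypothesis applies.
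\end{proof}

\begin{proposition}\label{prop:regular}
The following holds on each side and for every level $n$.
\begin{enumerate}[(a)]
\item The covariance matrix of any two sources has a symbol. For a tuple $G$ of sources, let $G_x$ be the centred stationary Gaussian field with these symbols as cross-spectra.
\item Regular fields $\varphi(m,G)$ have the joint local limit $\varphi(m(x),G_x)$. Their expectations are macroscopic, with the expectations of the local limit as limits. Their remainders are regular of the same level.
\item The covariance matrix of two regular fields $u,v$ has the symbol $S(u,v)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At level $0$, (a) follows from Proposition~\ref{prop:U}(iii). Assume (a) at level $n$.

\emph{Proof of (b).} The step functions of the covariance matrices of the vectors $G_i$ converge in $L^2$ to those of $G_x(0)$. Every subsequence has a further subsequence along which, for almost every $x$, these matrices and $m$ converge and the Hessian terms in Lemma~\ref{lem:flat} tend to zero. Apply \eqref{eq:second} to linear combinations of the components. It shows that $G_i$ converges in law to $G_x(0)$, where $i$ is the pixel containing $x$. Fourth moments are bounded by \eqref{eq:poinc}. For a continuous $\psi$ of at most quadratic growth we have $|\E\psi(m_i,G_i)|\le C(1+|m_i|^2)$, and the right-hand side is uniformly integrable in $x$. Hence
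\begin{equation}\label{eq:strong}
\E\psi(m_i,G_i)\to\E\psi(m(x),G_x(0))\quad\text{in }L^1(dx).
\end{equation}
If $\psi$ has linear growth, the convergence holds in $L^2$. So $\E u$ is macroscopic, and the coefficients in \eqref{eq:rem} are macroscopic and uniformly bounded. Treating them as further components of $m$, and clipping the corresponding coefficient variables, shows that $r$ is regular of level $n$.

For $\psi\in C_c^\infty$, the average $h^2\sum_i\psi(m_i,G_i)$ has gradient $O(h)$ and hence variance $O(h^2)$. It therefore converges in mean. By \eqref{eq:strong}, applied to $|\psi-\psi'|$ with $\psi'\in C_c^\infty$, this extends to all $\psi$ of quadratic growth. We may include the coordinates in $m$, and finitely many shifts in $m$ and $G$. The empirical distributions thus converge weakly in probability, and their second moments converge in mean. This gives the required Wasserstein convergence.

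\emph{Expectations of words.} Call a gate \emph{regular} if its coefficients are regular fields of level $n$ with bounded $\varphi$. Regular gates form an algebra that contains the filters and is closed under transposition. By (b), if $L$ is regular, then $\E L$ has a symbol and $L-\E L$ is regular. We claim that $\E M$ has a symbol for every word $M$ of even length $k$ with regular gates.

This is known for $k=0$. For $k\ge2$, split each interior gate as $(L_l-\E L_l)+\E L_l$ and expand. The term in which all interior gates are centred has negligible expectation by Lemma~\ref{lem:free}. Every other term contains a factor $U_l(\E L_l)U_{l+1}$, which has a symbol by Proposition~\ref{prop:U}(iv). Replacing this factor by a filter produces a word of length $k-2$, with arbitrarily small error in $\limsup_h\|\cdot\|_2$. The claim follows by induction.

\emph{Proof of (c), and of (a) at level $n+1$.} Let each of $u,v$ be a regular field of level $n$ or a source of level $n+1$. By the chain rule, their Jacobians with respect to each white noise are finite sums of words with regular gates. By \eqref{eq:cov},
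\[
\Cov(u,v)=\int_0^1\E\bigl[\nabla u(W)\,\nabla v(W_t)^\top\bigr]\,dt .
\]
Substituting $W_t=tW+\sqrt{1-t^2}\,W'$ for $W$ preserves the classes in Definition~\ref{def:regular}, because it preserves sources of level $0$ and all the expectations in \eqref{eq:rem}. Hence the integrand has a symbol for each $t$. It is bounded uniformly in $t$, so the integral has a symbol by dominated convergence. For regular $u,v$, \eqref{eq:strong} identifies the Fourier coefficients of this symbol with the covariances of the local limit.
\end{proof}

\subsection{Non-smooth layers}

Fields of finite seminorm, modulo those of seminorm zero, form a Banach space, namely the quotient of an $\ell^\infty$-sum by a $c_0$-sum. Let $\cH^\sigma$ be the closure of the regular fields on side $\sigma$ in this space.

Matching equal pixels bounds the Wasserstein distance between two empirical distributions by the normalised Euclidean distance of the fields. Hence every tuple in $\cH^\sigma$ has a local limit, obtained from those of its regular approximations, and $\nrm{u}^2=\int\E u_x(0)^2\,dx$. In particular $\cH^\sigma$ is a Hilbert space. Cross-spectra extend by continuity, because $\|S(u,v)\|_{L^1}\le\nrm{u}\,\nrm{v}$. Likewise $\E u$ is macroscopic with limit $\bar u$. We write $u^\circ=u-\E u$, and $\cH_0^\sigma$ for the subspace of centred elements.

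\begin{lemma}\label{lem:factor}
Let $u$ be a tuple in $\cH^\sigma$, and let $F$ be measurable with $\int\E F(x,u_x)^2dx<\infty$. There is a unique $w\in\cH^\sigma$ such that $w_x(k)=F(x,u_x(\cdot+k))$ in the joint local limit. It is a limit of convolutional networks applied to $u$. Moreover, $\cH^\sigma$ contains the inputs \textup{(P1)} and is closed under \textup{(P2)}, and these operations commute with local limits.
\end{lemma}

We call such a $w$ a \emph{factor} of $u$. Multipliers and conditional expectations given $(x,u_x)$ are examples, and so they define elements of $\cH^\sigma$.

\begin{proof}
A Lipschitz local layer is continuous for $\nrm{\cdot}$ and is a uniform limit of its mollifications, which preserve regular fields. It therefore preserves $\cH^\sigma$, and it clearly commutes with local limits.

ReLU networks in $(x,u_x|_K)$, with $K$ finite, are dense among the square integrable $F$. They are realised by convolutional networks, with the coordinates of $x$ supplied as biases. The formula for $\nrm{\cdot}$ shows that an approximating sequence gives a Cauchy sequence in $\cH^\sigma$. Its limit is $w$, and the same formula gives uniqueness.

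If $\varphi$ is continuous with linear growth and $\varphi'$ is Lipschitz, then $(\varphi-\varphi')^2$ is an admissible test function. So the layer $\varphi$ is a limit of Lipschitz layers. Inputs are approximated by approximating $\psi$ in Gaussian $L^2$, and $t(D)$ is a limit of finite convolutions in operator norm.
\end{proof}

Let $\cG^\sigma$ and $\cR^\sigma$ be the closed spans of the fields $tG$ and $tr$, where $t$ is a bounded multiplier, $G$ is a source and $r$ is a remainder on side $\sigma$. Elements of $\cG^\sigma$ have jointly Gaussian local limits. Gaussian integration by parts in the local limit of \eqref{eq:rem} gives $S(r,G)=0$ for every source $G$. Since \eqref{eq:rem} also decomposes every centred regular field, we have
\begin{equation}\label{eq:split}
\cH_0^\sigma=\cG^\sigma\oplus\cR^\sigma,\qquad S(r,G)=0\quad(r\in\cR^\sigma,\ G\in\cG^\sigma).
\end{equation}

\begin{lemma}\label{lem:transport}
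$U$ maps $\cH^p$ into $\cH^d$, $\cH^p_0$ into $\cH^d_0$, and $\cR^p$ into $\cG^d$. Let $u\in\cH_0^p$ and $v\in\cH_0^d$, and let $t,t'$ be bounded multipliers on the two sides that agree on $V$. Then
\[
U(tu)=t'\,Uu,\qquad U^*Uu=\one_Vu,\qquad S(Uu,v)=S(u,U^*v),
\]
and the last two cross-spectra vanish outside $V$. The same holds with the sides exchanged.
\end{lemma}

\begin{proof}
A centred tame field $u$ has a bounded covariance matrix by \eqref{eq:poinc}. Hence
\begin{equation}\label{eq:HS}
\nrm{Tu}\le C_u\limsup_h\|T\|_2
\end{equation}
for deterministic $T$. If $u$ is also regular and $T$ has the symbol $t$, approximation by filters shows that $Tu=tu$ in $\cH^\sigma$. In particular $U^*Uu=\one_Vu$, and this extends by continuity.

Let $G$ be a primal source. Up to a shift it is either a combination of primal white noises, or $U^*w$ with $w$ centred and regular. Ignoring the shift, $UG$ is a source in the first case and equals $UU^*w=\one_Vw$ in the second. So $UG\in\cH^d$. If $T$ has a symbol, Proposition~\ref{prop:U}(iii) and \eqref{eq:HS} show that $UTG$ is a limit of fields $\Op(b)UG$. This takes care of the shift and of the coefficients in \eqref{eq:rem}. Since $U\E u$ is macroscopic and $Ur$ is a source, $U$ maps regular fields into $\cH^d$. By continuity it maps $\cH^p$ into $\cH^d$, and it commutes with $\E$.

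For centred regular $u$ we have $\nrm{\Op(b)Uu-U\Op(a)u}\le C_u\|b-a\|_{L^2(V)}$. Letting $a\to t$ and $b\to t'$ boundedly and almost everywhere gives the first identity. It extends by continuity and implies $U\cR^p\subset\cG^d$. Finally,
\[
\int t'S(Uu,v)=\langle U(tu),v\rangle=\langle tu,U^*v\rangle=\int tS(u,U^*v)
\]
for all admissible $t,t'$. This proves the statement on cross-spectra.
\end{proof}

\subsection{Proof of the canonical relation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:factor} and~\ref{lem:transport}, all fields of the program belong to $\cH^p$ or $\cH^d$. Only the rule for Radon layers remains to be proved. We prove it for \emph{generalised programs}, in which (P2) may be any factor of earlier fields on one side.

For a layer $Uu$, define $e_j^p\in\cH_0^p$ by \eqref{eq:rule1} and set $e_j^d=Ue_j^p$. Proceed symmetrically for a layer $U^*u$. By Lemma~\ref{lem:transport}, $U$ and $U^*$ exchange the two copies of each innovation and preserve their cross-spectra. Formula \eqref{eq:rule1} is Gram--Schmidt orthogonalisation at each point of $V$. Thus its terms have finite norm, and distinct innovations have zero cross-spectrum. Formula \eqref{eq:rule2} follows from Proposition~\ref{prop:U}(ii) and Lemma~\ref{lem:transport}, after truncating the $\beta_{jl}$.

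It remains to show that $e_j^d$ is Gaussian and independent of the past. Let $Z^\sigma$ consist of the white noises that the program uses on side $\sigma$, together with the $e_l^\sigma$ of those earlier Radon layers whose output is on side $\sigma$. We maintain the following assertion.
\begin{quote}
The components of $Z^\sigma$ belong to $\cG^\sigma$ and have pairwise zero cross-spectra. All fields and innovations constructed so far on side $\sigma$ are factors of $Z^\sigma$.
\end{quote}
It holds initially and is preserved by (P1) and (P2). Consider the layer $Uu$ and write
\[
e_j^p=w+r,\qquad w=\sum_cS(e_j^p,W_c)\,W_c ,
\]
where $W_c$ runs through the primal white noises in $Z^p$. Then $r$ is a centred factor of $Z^p$. It has zero cross-spectrum with each $W_c$ by construction. It also has zero cross-spectrum with each innovation in $Z^p$, because this is true of both $e_j^p$ and $w$.

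Let $G\in\cG^p$. Since $(G_x,Z_x^p)$ is jointly Gaussian, $\E[G_x(0)\mid Z_x^p]$ belongs to the closed linear span of $Z_x^p$. The variable $r_x(0)$ is a function of $Z_x^p$ and is orthogonal to that span. Hence $r\perp G$, and \eqref{eq:split} gives $r\in\cR^p$. Therefore $Ur\in\cG^d$. Also $Uw\in\cG^d$, since each $UW_c$ is a source. We conclude that $e_j^d\in\cG^d$.

For a dual white noise $W$, the field $U^*W$ is a source and is independent of the $W_c$. Thus
\[
S(e_j^d,W)=S(w,U^*W)+S(r,U^*W)=0 .
\]
The cross-spectra of $e_j^d$ with earlier innovations vanish as well. By joint Gaussianity, its local limit is independent of that of $Z^d$, and hence of all earlier dual fields. Adjoining $e_j^d$ to $Z^d$ restores the assertion, by \eqref{eq:rule2}. The argument for $U^*u$ is the same.
\end{proof}

\section{The optimal network with a given number of iterations}\label{sec:opt}

\subsection{Two stationary denoising problems}

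Fix an imaging model and put $S=S(f)$. Its first Radon layer is $z=Uf$. Hence $e_1^p=\one_Vf^\circ$, and $e_1^d=z^\circ$ is Gaussian with spectrum $\one_VS$. This determines the local limit of $(z,g)$. In this subsection all fields are local limits.

A \emph{precision} is a measurable function $\gamma\colon V\to[0,\infty]$ that is even in the frequency. Let $w=f^\circ$ on the primal side and $w=z^\circ$ on the dual side. An \emph{observation of precision $\gamma$} is a finite tuple
\[
Y_j=\alpha_jw+n_j,\qquad \sum_j\frac{|\alpha_j|^2}{S(n_j)}=\gamma\quad\text{on }V .
\]
The $\alpha_j$ are bounded multipliers supported in $V$. The $n_j$ are centred stationary Gaussian fields with integrable spectra, independent of each other and of $f$, respectively $(z,g)$. We use $0/0=0$ and $c/0=\infty$ for $c>0$. Define the error spectra
\begin{equation}\label{eq:E}
E_p(\gamma)=S\bigl(f-\E[f\mid Y]\bigr),\qquad E_d(\gamma)=S\bigl(z-\E[z\mid g,Y]\bigr),
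\end{equation}
where at each position we condition on the entire stationary fields. On $V$, set
\[
\Phi_\sigma(\gamma)=\frac1{E_\sigma(\gamma)}-\frac1S-\gamma\quad\text{where }E_\sigma(\gamma)>0,\qquad \Phi_\sigma(\gamma)=\infty\quad\text{elsewhere}.
\]

\begin{lemma}\label{lem:mmse}
The spectra in \eqref{eq:E} exist and depend on $Y$ only through $\gamma$. Every factor $v$ of the conditioning fields that has a spectrum satisfies $S(w-v)\ge E_\sigma(\gamma)$ almost everywhere. If $\gamma\le\gamma'$, then
\[
E_\sigma(\gamma')\le E_\sigma(\gamma)\le S(w),\qquad 0\le\Phi_\sigma(\gamma)\le\Phi_\sigma(\gamma').
\]
\end{lemma}

\begin{proof}
Let $\widehat w$ be the conditional expectation of $w$. The error $w-\widehat w$ is uncorrelated with all shifts of every factor of the conditioning fields. The spectral measures of $\widehat w$ and $w-\widehat w$ thus add up to that of $w$, so both have densities. In the same way $S(w-v)=E_\sigma(\gamma)+S(\widehat w-v)$.

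Put $\kappa=\gamma/(1+\gamma)\in[0,1]$. Where $\gamma<\infty$, let $Y^*=(1+\gamma)^{-1}\sum_j\overline{\alpha_j}S(n_j)^{-1}Y_j$. Where $\gamma=\infty$, let $Y^*=Y_j/\alpha_j$ for the first $j$ with $S(n_j)=0\ne\alpha_j$. Then
\[
Y^*=\kappa w+n^*,\qquad S(n^*)=\kappa(1-\kappa),\qquad S(n_j,n^*)=\alpha_j(1-\kappa).
\]
The fields $Y_j-(\alpha_j/\kappa)Y^*=n_j-(\alpha_j/\kappa)n^*$ are Gaussian noise uncorrelated with $n^*$. They can therefore be omitted from the conditioning, and $E_\sigma$ depends only on $\gamma$. It vanishes where $\gamma=\infty$.

To pass from $\gamma$ to $\gamma'$, add an observation $Y'=\kappa'w+n'$ of the above form with independent noise and precision $\gamma'-\gamma$, taken to be zero where $\gamma=\infty$. This cannot increase the error spectrum. Moreover, regress $w-\widehat w$, frequency by frequency, on $Y'-\kappa'\widehat w=\kappa'(w-\widehat w)+n'$. The resulting estimator shows that
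\[
\frac1{E_\sigma(\gamma')}\ge\frac1{E_\sigma(\gamma)}+\gamma'-\gamma\qquad\text{where }E_\sigma(\gamma')>0 .
\]
Thus $\Phi_\sigma$ is monotone, and $\Phi_\sigma(0)\ge0$ because $E_\sigma(0)\le S$ on $V$.
\end{proof}

\subsection{The optimal risk}

\begin{theorem}\label{thm:opt}
Fix an imaging model as in Definition~\ref{def:program}, and define
\[
\delta_0=0,\qquad\gamma_n=\Phi_d(\delta_{n-1}),\qquad\delta_n=\Phi_p(\gamma_n)\qquad(n\ge1).
\]
Every Learned Primal-Dual network with $N\ge1$ iterations satisfies
\[
S(f_N-f)\ge E_p(\gamma_N)\qquad\text{almost everywhere on }X_p\times\T^2 .
\]
Moreover, with the infimum taken over all such networks,
\[
\inf\ \lim_{h\to0}h^2\,\E\sum_i(f_N-f)_i^2=\int_{X_p\times\T^2}E_p(\gamma_N).
\]
Along every minimising sequence of networks, $S(f_N-f)\to E_p(\gamma_N)$ in $L^1$.
\end{theorem}

\begin{proof}
Call each Radon layer after $z=Uf$ a \emph{message}, sent by one side and received by the other. We omit the zero message $Uf_0$. Primal features are factors of the messages received on the primal side. Dual features are factors of $g$ and the messages received on the dual side. Steps 1 and 2 use only this property, so they apply also to generalised programs that have it.

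\emph{Step 1: the information on each side.}
Means are deterministic functions of the position and carry no information. By \eqref{eq:rule1} and \eqref{eq:rule2}, the centred visible part of message $j\ge2$ is
\[
p_j=e_j+\sum_{l<j}\beta_{jl}e_l
\]
on both sides. Define recursively
\[
\alpha_j=\beta_{j1}-\sum_{2\le l<j}\beta_{jl}\alpha_l,\qquad Y_j=\frac{\alpha_je_1+e_j}{1+|\alpha_j|} .
\]
At each point of $V$,
\[
p_j=(1+|\alpha_j|)Y_j+\sum_{2\le l<j}\beta_{jl}(1+|\alpha_l|)Y_l .
\]
So the tuples $(p_2,\dots,p_j)$ and $(Y_2,\dots,Y_j)$ determine each other on either side. If a side sends message $j$, then $p_j$, and hence $Y_j$, is a factor of what this side already knows. By induction, each side knows its copies of all the $Y_j$, and its information is generated by those $Y_j$ that it has received, together with $g$ on the dual side.

By Theorem~\ref{thm:main}, the received $e_j$ are Gaussian, and they are independent of each other and of $f$, respectively $(z,g)$. Thus at any time the two sides hold observations of precisions
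\[
\gamma=\sum_{j\text{ received by }p}\frac{|\alpha_j|^2}{S(e_j)},\qquad
\delta=\sum_{j\text{ received by }d}\frac{|\alpha_j|^2}{S(e_j)} .
\]

\emph{Step 2: the lower bound.}
The innovations have pairwise zero cross-spectra. Linear regression of $e_1$ on all the $Y_j$, at each point of $V$, therefore leaves the error spectrum
\begin{equation}\label{eq:ell}
\ell=(1/S+\gamma+\delta)^{-1}.
\end{equation}
Both sides can carry out this regression. Lemma~\ref{lem:mmse} gives $\ell\ge E_p(\gamma)$ and $\ell\ge E_d(\delta)$ on $V$. Consequently, at all times,
\[
\delta\le\Phi_p(\gamma),\qquad\gamma\le\Phi_d(\delta).
\]
The messages $U^*q_n$ change only $\gamma$, and the messages $Uf_n$ change only $\delta$. Initially $\delta=0$. By monotonicity, $\gamma\le\gamma_n$ after the messages $U^*q_n$, and $\delta\le\delta_n$ after the messages $Uf_n$. The output is thus a factor of an observation of precision at most $\gamma_N$. Lemma~\ref{lem:mmse} gives the pointwise bound.

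\emph{Step 3: a generalised program that attains the bound.}
Let the two sides alternate, beginning with the dual side. Each sends the conditional expectation of $z$, respectively $f$, given its information. We claim that after the $n$-th dual message
\begin{equation}\label{eq:ind}
\ell=E_d(\delta_{n-1})\text{ on }V,\qquad(\gamma,\delta)=(\gamma_n,\delta_{n-1})\text{ on }\{\ell>0\}.
\end{equation}
After any such message, the centred visible part of the conditional expectation is a linear combination of the $Y_j$. Hence $\ell$ is at most the sender's error spectrum, and by Step 2 the two are equal on $V$. For $n=1$ this and \eqref{eq:ell} give \eqref{eq:ind}.

Assume \eqref{eq:ind}. On $\{\ell=0\}$ we have $\gamma_n=\infty$, and the field $\one_{\{\ell=0\}}e_1$ is known on both sides. Adjoining it does not change the primal information, which is therefore that of an observation of precision exactly $\gamma_n$. The primal conditional expectation has the error spectrum $E_p(\gamma_n)$. After it is sent, the new linear error is $\ell'=E_p(\gamma_n)|_V\le\ell$, and \eqref{eq:ell} gives $(\gamma,\delta)=(\gamma_n,\delta_n)$ on $\{\ell'>0\}$. The same argument with the sides exchanged yields \eqref{eq:ind} for $n+1$. The $N$-th primal conditional expectation has the correct mean and the error spectrum $E_p(\gamma_N)$.

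\emph{Step 4: approximation by networks.}
The program of Step 3 has the form of a Learned Primal-Dual network whose blocks are factor maps and which stores all received messages in its channels. We show by induction over the blocks that its channels are limits of those of ordinary networks. By Lemma~\ref{lem:factor}, the next block is approximated on its exact inputs by a convolutional network. This network is Lipschitz for $\nrm{\cdot}$, and $\|U\|\le1$. Its inputs can therefore be replaced by sufficiently accurate outputs of ordinary networks. This proves the formula for the infimum. The convergence in $L^1$ follows from this formula and the pointwise lower bound.
\end{proof}

\section{Consequences for limited-angle tomography}\label{sec:cons}

\subsection{Unrolling and post-processing}

\begin{corollary}\label{cor:post}
For the Gaussian data \eqref{eq:gauss}, put $\gamma_*=|\nu|^{-2}$ on $V$. Then $E_p(\gamma_N)=E_p(\gamma_*)$ for every $N\ge1$. The infimum of the limiting risk over Learned Primal-Dual networks with any fixed number of iterations equals the infimum over the estimators $\Lambda(U^*g)$, where $\Lambda$ is a convolutional network.
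\end{corollary}

\begin{proof}
The local limit of $z$ is Gaussian, and $g^\circ$ is an observation of precision $\gamma_*$. Hence $E_d(\delta)=(1/S+\gamma_*+\delta)^{-1}$ on $V$. So $\gamma_n=\gamma_*$, except that $\gamma_n=\infty$ where $S=0$ or $\delta_{n-1}=\infty$.

We argue by induction on $n$. The exceptional set is contained in $B=V\cap\{E_p(\gamma_*)=0\}$, by the induction hypothesis if $n\ge2$. The field $\one_Bf^\circ$ is already a factor of an observation of precision $\gamma_*$. Raising the precision on $B$ therefore does not change the conditional expectation, and $E_p(\gamma_n)=E_p(\gamma_*)$.

By Theorem~\ref{thm:main}, $(U^*g)^\circ$ is the sum of $\one_Vf^\circ$ and an independent Gaussian field with spectrum $\one_V|\nu|^2$. This is an observation of precision $\gamma_*$. By Lemma~\ref{lem:factor}, convolutional networks approximate the conditional expectation of $f$ given this observation.
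\end{proof}

We shall use the following elementary fact. If $c\ge0$ is even, integrable and not almost everywhere zero on $\T^2$, then its convolution powers $c^{*k}$ are positive almost everywhere for all large $k$. Indeed, $c*c$ is positive on a neighbourhood of the origin, and the $k$-fold sumset of this neighbourhood is the whole torus for large $k$.

Now let $v$ be a stationary Gaussian field with any mean, variance $s>0$ and spectrum $S(v)$. The Hermite expansion gives
\begin{equation}\label{eq:hermite}
S(\ReLU(v))=\sum_{k\ge1}c_k^2\,\bigl(S(v)/s\bigr)^{*k}>0\quad\text{almost everywhere on }\T^2 ,
\end{equation}
where the $c_k$ are the orthonormal Hermite coefficients of $t\mapsto\ReLU(\bar v+\sqrt s\,t)$. Positivity holds because this function is not a polynomial, so infinitely many $c_k$ are non-zero.

\begin{example}[A second iteration can help]\label{ex:two}
Let $b_1,b_2,b_3\in C_c(0,\pi)$ be non-zero with disjoint supports, and let $0\ne c\in C_c(I)$. Put $t_k(\rho\omega(\theta))=b_k(|\rho|)c(\theta)$. With independent white noises $W,W'$, let $f=a_1+a_2+a_3$, where
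\[
a_1=t_1(D)W,\qquad a_2=t_2(D)\ReLU(a_1),\qquad a_3=t_3(D)W' .
\]
Multipliers in $\rho$ split $z$ into the three corresponding bands $z_1,z_2,z_3$, whose local limits are independent centred Gaussian fields. Take $g=(z_1,\tanh(z_2)z_3)$.

The symmetry $(z_2,z_3)\mapsto(-z_2,-z_3)$ gives $E_d(0)=S(a_2)+S(a_3)$. An observation of precision $\gamma_1$ thus reveals exactly $a_1$, and with it $a_2$. So $E_p(\gamma_1)=S(a_3)\neq0$. An observation of precision $\delta_1$ then reveals $z_2$. By \eqref{eq:hermite}, $z_2$ has positive variance wherever $z_3$ does, so $z_3$ can be read off from $g$. Hence $E_p(\gamma_2)=0$. The optimal limiting risk is positive for one iteration and zero for two.
\end{example}

\subsection{Recovery of invisible frequencies}

The fraction of the energy recovered at a point of phase space is $1-E_p(\gamma_*)/S$.

\begin{corollary}\label{cor:inv}
Consider the Gaussian data \eqref{eq:gauss} with any non-empty angular interval $I$.
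\begin{enumerate}[(i)]
\item If the local limit of $f$ is Gaussian, then $E_p(\gamma_*)=S$ outside $V$.
\item If $f_i=\psi(W_{i+K})$ with $\psi$ bounded and not almost everywhere constant, then $E_p(\gamma_*)<S$ almost everywhere on $X_p\times\T^2$, and in particular at almost every invisible frequency.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Disjoint spectral components of a stationary Gaussian field are independent.

(ii) Fix $x$ and write $V=X_p\times V_0$. The observation is $Y=\one_{V_0}f^\circ+n$. Suppose that $E_p(\gamma_*)=S$ on a symmetric set $B\subset\T^2$. Then the spectrum of $\E[f\mid Y]$ vanishes on $B$. Conditional expectation commutes with shifts, so $A=(\one_Bf^\circ)(0)$ satisfies $\E[A\mid Y]=0$.

Choose a smooth even $c\ge0$, not identically zero, supported in $V_0$. The field $Y'=cY$ is the sum of the bounded field $cf^\circ$ and an independent Gaussian field. By the formula for cumulants in terms of moments,
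\[
0=\cum\bigl(A,Y'(n_1),\dots,Y'(n_k)\bigr)=\cum\bigl(A,(cf^\circ)(n_1),\dots,(cf^\circ)(n_k)\bigr)
\]
for all $k\ge1$ and $n_1,\dots,n_k\in\Z^2$. Since $f$ has finite range of dependence,
\[
P_k(\xi_1,\dots,\xi_k)=\sum_{n_1,\dots,n_k}\cum\bigl(f(0),f(n_1),\dots,f(n_k)\bigr)e^{-\ii\sum_jn_j\cdot\xi_j}
\]
is a trigonometric polynomial. By multilinearity, and bounded approximation of $\one_B$ by trigonometric polynomials, the vanishing cumulants are the Fourier coefficients of
\[
\one_B(\xi_1+\dots+\xi_k)\,P_k(\xi_1,\dots,\xi_k)\,c(\xi_1)\cdots c(\xi_k).
\]
This function is therefore zero almost everywhere.

The variable $f(0)$ has infinitely many non-zero cumulants. Otherwise $\log\E e^{tf(0)}$ would be a polynomial of at most linear growth, and $f(0)$ would be constant. So for arbitrarily large $k$ the polynomial $P_k$ is non-zero almost everywhere. For such $k$ we obtain $\int_Bc^{*k}=0$. As $c^{*k}>0$ for large $k$, the set $B$ is null.
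\end{proof}

\subsection{The effect of a ReLU in the sinogram}

\begin{corollary}\label{cor:streak}
Let $f$ be an image as in Definition~\ref{def:program} and let $b$ be macroscopic. Let $\Omega\subset X_d$ be the set of lines $y$ at which $(Uf)_y(0)$ has positive variance. Up to null sets,
\begin{align*}
\DWF(U^*Uf)&=\DWF(f)\cap V,\\
\DWF\bigl(\ReLU(Uf+b)\bigr)&=\Omega\times\T^2,\\
\DWF\bigl(U^*\ReLU(Uf+b)\bigr)&=\{(x,\rho\omega(\theta))\in V:(x\cdot\omega(\theta),\theta)\in\Omega\}.
\end{align*}
\end{corollary}

\begin{proof}
The local limit of $Uf+b$ is Gaussian, so the second identity follows from \eqref{eq:hermite}. The other two follow from $S(U^\#u)=\one_VS(u)$.
\end{proof}

\subsection{Interpretation}

In the limit studied here, the geometry of the scanner enters the error analysis only through $V$ and $\chi$. By Corollary~\ref{cor:inv}, the recovery of invisible frequencies is an effect of non-Gaussian image statistics, and it takes place for bounded random cartoon textures of finite range. This is consistent with the observations in \cite{AKOP}. By Corollary~\ref{cor:post}, an advantage of unrolling under Gaussian noise has to come from something that the limit or the infimum removes, such as finite resolution, aliasing, the size of the blocks, or training.

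These restrictions matter. The number of iterations and the kernels are fixed before $h\to0$, and we prove no rate of convergence. Optimality is within the class of Learned Primal-Dual networks. Angular undersampling is not covered. An isolated macroscopic edge occupies a vanishing fraction of the pixels, so it is recorded in the mean $\bar u$ and not in the spectrum. On the other hand, Sections~\ref{sec:main} and~\ref{sec:opt} use the Radon transform only through Proposition~\ref{prop:U}. They apply to any other discretised operator, with a measure-preserving canonical relation that commutes with reversal of the frequency, for which that proposition holds.

\appendix

\section{Results from Gaussian analysis}\label{app}

Let $W,W'$ be independent standard Gaussian vectors and put $W_t=tW+\sqrt{1-t^2}\,W'$. For smooth Lipschitz functions $F,G$ of $W$, the covariance formula and the Poincar\'e inequalities read
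\begin{gather}
\Cov(F,G)=\int_0^1\E\bigl\langle\nabla F(W),\nabla G(W_t)\bigr\rangle\,dt,\label{eq:cov}\\
\Var F\le\E|\nabla F|^2,\qquad\E|F-\E F|^4\le C\,\E|\nabla F|^4,\label{eq:poinc}
\end{gather}
with an absolute constant $C$; see \cite{NP}. We also use the following form of the second-order Poincar\'e inequality of \cite{Chat}.

\begin{lemma}
If $F$ is smooth and centred, with variance $v$ and $|\nabla F|\le L$, then
\begin{equation}\label{eq:second}
\bigl|\E e^{\ii F}-e^{-v/2}\bigr|\le L\bigl(\E\|\nabla^2F\|^2\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $T=\int_0^1\langle\nabla F(W),\E[\nabla F(W_t)\mid W]\rangle\,dt$. By \eqref{eq:cov}, $\E T=v$, and $\phi(\lambda)=\E e^{\ii\lambda F}$ satisfies $\phi'(\lambda)=-\lambda\,\E[Te^{\ii\lambda F}]$. Thus $|\phi'(\lambda)+\lambda v\phi(\lambda)|\le\lambda\sqrt{\Var T}$ for $\lambda\ge0$, and integration gives $|\phi(1)-e^{-v/2}|\le\frac12\sqrt{\Var T}$. Differentiating the two factors in $T$ and applying \eqref{eq:poinc} yields $\sqrt{\Var T}\le2L(\E\|\nabla^2F\|^2)^{1/2}$.
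\end{proof}

\end{document}
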